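\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\re}{Re}
\newcommand{\wh}{\widehat}
\newcommand{\W}{\mathcal W}
\newcommand{\NN}{\mathcal N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\Ann}{\mathbb A}

\begin{document}

\title{Shift techniques for Markov chains with two-sided jumps: canonical factorizations and partial indices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bini, Latouche and Meini gave sufficient conditions for the canonical factorization of $\varphi_s(z^{-1})$, where $\varphi_s(z)$ is the shifted Laurent polynomial of a Quasi-Birth-and-Death process. We give necessary and sufficient conditions for irreducible block Toeplitz Markov chains with finitely many phases, whose jumps may be unbounded in both directions. We assume finite first moments at $z=1$ and at the shifted roots, and finite second moments if the drift is zero. For the right, left and double shift, with arbitrary shift vectors, the factorization exists on the circle or annulus determined by the shifted roots if and only if an explicit scalar is nonzero, and we give its factors. For a single shift at zero drift the factorization is weak. In the other cases, if the scalar vanishes then the partial indices are $(1,0,\ldots,0,-1)$. Positive shift vectors always give the factorization and make every finite section nonsingular. For the double shift with one natural choice of vectors, we bound the inverses of the sections, in a weighted norm, in terms of finite-time transition probabilities alone.
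\end{abstract}

\noindent{\bf Keywords:} Shift technique, Canonical factorizations, Partial indices, GI/G/1-type Markov chains, Quadratic matrix equations

\noindent{\bf AMS Subject Classification:} 47A68, 15A24, 60J22.

\section{Introduction}

Matrix Laurent series of the form
\begin{equation}\label{eq:phi}
\varphi(z)=I-A(z),\qquad A(z)=\sum_{k\in\ZZ}z^kA_k,
\end{equation}
with nonnegative $n\times n$ coefficients whose sum is stochastic, describe Markov chains whose state consists of a level and a phase. If only $A_{-1},A_0,A_1$ are nonzero, the chain is a Quasi-Birth-and-Death process (QBD), and factoring $\varphi(z)$ and $\varphi(z^{-1})$ amounts to solving four quadratic matrix equations \cite{lr,book}. Series with longer tails arise from M/G/1-type, G/M/1-type and GI/G/1-type chains \cite{book,gh}.

The matrix $\varphi(1)$ is singular, so neither $\varphi(z)$ nor $\varphi(z^{-1})$ has a canonical factorization on the unit circle. The shift technique of He, Meini and Rhee \cite{hmr}, which goes back to a theorem of Brauer \cite{brauer}, multiplies $\varphi(z)$ by elementary rational functions that send a root to zero or to infinity. These functions depend on free vectors $v$ and $w$. The shifted function $\varphi_s(z)$ is easy to factor, since each multiplier stands next to the factor that carries the root. For the reversed function $\varphi_s(z^{-1})$ the multiplier stands next to the other factor, and a canonical factorization need not exist. This second factorization is needed for the Poisson equation \cite{bdlm} and in the convergence theory of cyclic reduction \cite{book}.

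The closest earlier work is that of Bini, Latouche and Meini \cite[Theorems 11, 12, 14, 15, 17]{blm}. They factor $\varphi_s(z^{-1})$ for a QBD in two situations. At nonzero drift they treat a single shift, under a sufficient condition on the free vector. At zero drift they treat the single and double shifts, with $v$ and $w$ equal to Perron vectors of the unknown solutions of the reversed equations. Bini and Meini \cite{bm} extend the shift and the factorization of $\varphi_s(z)$ to analytic Laurent series, while their result on the reversed function \cite[Theorem 4.3]{bm} concerns Laurent polynomials with three terms. There are also general criteria for passing from one order of the factors to the other, stated in terms of a state space realization \cite{br,hkr}. To our knowledge, the reversed factorization of a shifted chain with longer jumps has not been determined.

Here we determine it for every irreducible chain \eqref{eq:phi} that has finite first moments at $1$ and at the shifted roots, and finite second moments if the drift is zero. Our main result, Theorem \ref{thm:main}, covers all three shifts, every sign of the drift and all vectors $v,w$. It says that the factorization exists exactly when a scalar $\Delta_s$ is nonzero, and it gives the factors. The factorization is weak for a single shift at zero drift; in the other cases we also find the partial indices when $\Delta_s=0$. The scalar is positive whenever the vectors are positive, so that $v$ and $w$ can be chosen without knowing the solution. For the double shift, no weaker moment condition at the shifted roots is possible, since the shifted series would cease to converge absolutely.

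Two complements concern the block Toeplitz matrices generated by $\varphi_s$. With positive vectors, all their finite sections are nonsingular. For QBDs this removes the hypothesis that no breakdown occurs from the convergence theorem for cyclic reduction (see \cite[Theorem 1]{lm}) when it is applied after the shift \cite{hmr,guo}. For one choice of vectors in the double shift, we also obtain a quantitative form of the observation in \cite{blm} that the shifted problem is well conditioned. Periodic chains, which have further roots on the unit circle \cite{lm}, are excluded here as they are in \cite{blm}.

The proof of the main result inserts a rational function between the two classical ladder factors of $\varphi$. Refactoring by elementary divisors, and describing a rational function by a matrix that couples its zeros and poles, are standard devices \cite{bgr,dz}. We have to identify that matrix, control it when the two roots merge, and work with series that need not converge beyond the roots.

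Section \ref{sec:prel} collects facts on Laurent series and ladder factors, and Section \ref{sec:shift} defines the shifts. The main theorem is proved in Section \ref{sec:cf}. Section \ref{sec:fs} deals with finite sections and conditioning. A technical proof on the ladder factors is postponed to the Appendix.

\section{Preliminaries}\label{sec:prel}

\subsection{Matrix Laurent series}

Let $\Ann=\{z:t_1\le|z|\le t_2\}$, where $0<t_1\le t_2$. We write $\W$ for the set of Laurent series $f=\sum_kz^kf_k$, with scalar, vector or matrix coefficients, that converge absolutely on $\Ann$. The series in $\W$ without negative powers form $\W^+$, and those without positive powers form $\W^-$. If $\Ann$ is the circle of radius $t$ we write $\W_t$ and $\W_t^\pm$. We say that $f$ has a finite first moment at $t$ if $\sum_k(1+|k|)t^k\|f_k\|<\infty$.

A \emph{unit} of one of these sets is a square matrix function that belongs to it together with its inverse. By Wiener's theorem, an element of $\W$, $\W^+$ or $\W^-$ is a unit if and only if its determinant has no zero in $\Ann$, in $\{|z|\le t_2\}$, or in $\{|z|\ge t_1\}\cup\{\infty\}$, respectively.

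\begin{lemma}\label{lem:div}
Let $f\in\W$ and $t_1\le t\le t_2$.
\begin{enumerate}
\item If $f(t)=0$ and $f$ has a finite first moment at $t$, then $f/(z-t)\in\W$. The quotient lies in $\W^+$ if $f\in\W^+$, and in $z^{j-1}\W^-$ if $f\in z^j\W^-$ with $j\in\{0,1\}$.
\item If $(z-t)f\in\W^+$, then $f\in\W^+$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $f=\sum_kf_k(z^k-t^k)$. The quotient $(z^k-t^k)/(z-t)$ contains the powers $0,\ldots,k-1$ if $k>0$, and $k,\ldots,-1$ if $k<0$. On $\Ann$, the sum of the moduli of its terms is $O(|k|t^k+t_1^k+t_2^k)$. This gives part 1. In part 2, the terms $t^kf_k$ with $k\le-1$ are all equal. They are summable, hence zero.
\end{proof}

A \emph{canonical factorization} of $F(z)$ is an identity $F=F_+F_-$ in which $F_\pm$ is a unit of $\W^\pm$. Accordingly, by a canonical factorization of $F(z^{-1})$ we mean an identity $F=F_-F_+$ with such factors.

By the theorem of Gohberg and Krein \cite{cg}, every unit of $\W_t$ can be written as $F_-\diag(z^{\kappa_1},\ldots,z^{\kappa_n})F_+$, with $F_\pm$ units of $\W_t^\pm$. The integers $\kappa_1\ge\cdots\ge\kappa_n$ are unique, and their sum is the winding number of $\det F$. We call them the \emph{partial indices} of $F$. Put
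\[
\NN(F)=\{y\in\W^+:\ y\text{ is a column vector and }Fy\in z^{-1}\W^-\}.
\]

\begin{lemma}\label{lem:ind}
If $F(z)$ has a canonical factorization and $\dim\NN(F)=1$, then the partial indices of $F$ on every circle $|z|=t$ in $\Ann$ are $(1,0,\ldots,0,-1)$. In particular, $F(z^{-1})$ has no canonical factorization.
\end{lemma}

\begin{proof}
Let $y\in\W_t^+$ and $g=Fy\in z^{-1}\W_t^-$. Then $y=F^{-1}g$ converges absolutely for $t\le|z|\le t_2$, and $g=Fy$ does so for $t_1\le|z|\le t$. Thus $\NN(F)$ is the same for the circle and for $\Ann$. On the circle, the Gohberg--Krein factorization gives $\dim\NN(F)=\sum_i\max(-\kappa_i,0)$. Moreover $\sum_i\kappa_i=0$, because $F(z)$ has a canonical factorization.
\end{proof}

\subsection{Nonnegative coefficients and ladder factors}

Let $P=(A_{j-k})_{k,j\in\ZZ}$ be the transition matrix on $\ZZ\times\{1,\ldots,n\}$ associated with \eqref{eq:phi}; our $\varphi$ has the sign opposite to that in \cite{blm}. Let $e$ be the vector of ones, $\pi$ the stationary vector of $A(1)$, and $\mu=\sum_kk\,\pi^TA_ke$ the drift. The following is assumed unless we say otherwise.

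\begin{assumption}\label{ass}
The matrices $A_k$ are nonnegative, $A(1)$ is stochastic, $P$ is irreducible, and $\sum_k|k|\,\|A_k\|<\infty$. If $\mu=0$, then also $\sum_kk^2\|A_k\|<\infty$.
\end{assumption}

We call $t>0$ a \emph{principal root} if $A(z)$ has a finite first moment at $t$ and $A(t)$ has spectral radius $\rho(A(t))=1$. In that case let $u_t,p_t>0$ satisfy $A(t)u_t=u_t$ and $p_t^TA(t)=p_t^T$, and put
\[
\mu(t)=\frac{1}{p_t^Tu_t}\sum_kk\,t^kp_t^TA_ku_t .
\]
A principal root is a \emph{lower root}, denoted by $\alpha$, if $\mu(t)\le0$. It is an \emph{upper root}, denoted by $\beta$, if $\mu(t)\ge0$. We set $u=u_\alpha$ and $p=p_\beta$. The point $1$ is always one of these roots. The other may fail to exist when the tails are heavy. For a QBD both exist, and they are the roots $\xi_n$ and $\xi_{n+1}$ of \cite{blm}.

Start the chain in the state $(0,i)$, and define the $(i,j)$ entries of three families of nonnegative matrices as follows, for $k\ge1$:
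\begin{itemize}
\item $N$: the expected number of visits to $(0,j)$, time zero included, before the chain enters a positive level;
\item $\wh G_k$: the probability that the first entrance into the positive levels occurs at $(k,j)$;
\item $\wh R_k$: the expected number of visits to $(-k,j)$ before the first visit, at a positive time, to a level above $-k$.
\end{itemize}
The matrix $N$ is finite and nonsingular, and $N\ge I$. Put
\[
\wh K=N^{-1},\qquad \wh L(z)=I-\sum_{k\ge1}z^{-k}\wh R_k,\qquad \wh U(z)=I-\sum_{k\ge1}z^k\wh G_k .
\]
The reflected chain, with coefficients $A_{-k}$, yields in the same way $K$, $U(z)=I-\sum_{k\ge1}z^kR_k$ and $L(z)=I-\sum_{k\ge1}z^{-k}G_k$. The Wiener--Hopf identities for Markov additive processes (\cite[Section XI.2]{asm}, \cite{gh}) state that
\begin{equation}\label{eq:wh}
\varphi=UKL=\wh L\wh K\wh U\qquad\text{in }\W_1 .
\end{equation}

We use two more transformations of the chain. \emph{Tilting} at a principal root $t$ replaces $A_k$ by $t^kD^{-1}A_kD$, where $D=\diag(u_t)$. The result is an irreducible stochastic chain with drift $\mu(t)$. The matrices above are sums over paths, so the coefficients of the factors change by the same rule. Hence \eqref{eq:wh} also holds in $\W_t$.

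\emph{Time reversal} replaces $\varphi$ by $\varphi^\#$, where
\[
F^\#(z)=\diag(\pi)^{-1}F(z^{-1})^T\diag(\pi).
\]
Reading paths backwards shows that the second factorization in \eqref{eq:wh} becomes $\varphi^\#=\wh U^\#\wh K^\#\wh L^\#$. Both reflection and time reversal replace $t$ by $1/t$ and exchange lower and upper roots.

\begin{theorem}\label{thm:ladder}
\begin{enumerate}
\item A lower root is the smallest principal root, and an upper root is the largest. If $\mu=0$, then $\alpha=\beta=1$. If $\mu\ne0$, then $\mu(t)\ne0$ at every principal root.
\item Suppose that $\alpha$ exists. Then $L$ and $\wh L$ have finite first moments at $\alpha$, and $\frac z{z-\alpha}\det L$ and $\frac z{z-\alpha}\det\wh L$ are units of $\W_\alpha^-$. We have $L(\alpha)u=0$ and $p_\alpha^T\wh L(\alpha)=0$, and the kernel of $\wh L(\alpha)$ is spanned by a nonzero vector $b\ge0$. If $\mu\ne0$, then $U$ and $\wh U$ are units of $\W_\alpha^+$.
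\item Suppose that $\beta$ exists. Then $U$ and $\wh U$ have finite first moments at $\beta$, and $\frac1{z-\beta}\det U$ and $\frac1{z-\beta}\det\wh U$ are units of $\W_\beta^+$. We have $p^TU(\beta)=0$ and $\wh U(\beta)u_\beta=0$, and the left kernel of $\wh U(\beta)$ is spanned by a nonzero row $a^T\ge0$. If $\mu\ne0$, then $L$ and $\wh L$ are units of $\W_\beta^-$.
\end{enumerate}
\end{theorem}

The proof is in the Appendix. Part 2 of the next result extends the positivity property established for QBDs in the Appendix of \cite{blm}.

\begin{theorem}\label{thm:ab}
Whenever the roots involved exist, the following hold.
\begin{enumerate}
\item $\wh U(\alpha)u$ is a multiple of $Nb$, and $p^T\wh L(\beta)$ is a multiple of $a^TN$. These vectors vanish if and only if $\mu=0$.
\item $a^TNb>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 follows from $\varphi(\alpha)u=0$, $p^T\varphi(\beta)=0$, \eqref{eq:wh} and Theorem \ref{thm:ladder}. Since $a,b,N$ are nonnegative, for part 2 we only need $a^TNb\ne0$.

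Let $\alpha<\beta$. Then $\sum_k\alpha^k\wh G_k\le(\alpha/\beta)\sum_k\beta^k\wh G_k$, so that
\[
a^T\wh U(\alpha)u\ge(1-\alpha/\beta)\,a^Tu>0 .
\]
By part 1, the left side is a multiple of $a^TNb$.

Let $\alpha=\beta=1$, and suppose that $a^TNb=0$. Then $Nb=\wh U(1)x$ for some $x$, and $\varphi(1)x=\wh L(1)b=0$. Thus $x$ is a multiple of $e$, and $Nb=\wh U(1)x=0$, which is false.
\end{proof}

\section{Shifting techniques}\label{sec:shift}

Let $v,w\in\mathbb C^n$ satisfy $v^Tu=1$ and $p^Tw=1$. Define the projectors $Q=uv^T$ and $S=wp^T$, and the functions
\[
E_r(z)=I-\alpha z^{-1}Q,\qquad E_\ell(z)=I-\beta^{-1}zS .
\]
Their determinants are $1-\alpha/z$ and $1-z/\beta$, and
\[
E_r^{-1}=I+\frac{\alpha}{z-\alpha}Q,\qquad E_\ell^{-1}=I-S+\frac{\beta}{\beta-z}S .
\]
As in \cite{blm}, the right, left and double shifts are
\[
\varphi_r=\varphi E_r^{-1},\qquad \varphi_\ell=E_\ell^{-1}\varphi,\qquad \varphi_d=E_\ell^{-1}\varphi E_r^{-1}.
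\]
Each shift is considered only when the roots that it moves exist. We put $Q=0$ for the left shift and $S=0$ for the right shift, so that $\varphi_s=E_\ell^{-1}\varphi E_r^{-1}$ for all $s\in\{r,\ell,d\}$.

From now on, the sets $\W$ and $\W^\pm$ attached to $\varphi_s$ refer to
\[
\Ann_r=\{|z|=\alpha\},\qquad \Ann_\ell=\{|z|=\beta\},\qquad \Ann_d=\{\alpha\le|z|\le\beta\}.
\]
A single shift of the root $1$ thus refers to the unit circle, and $\Ann_d$ always contains that circle.

We call the case $\mu=0$, $s\in\{r,\ell\}$ \emph{critical}, because $\varphi_s(1)$ is still singular. In this case a factorization with factors $F_\pm\in\W^\pm$, in either order, is called \emph{weak canonical} if two conditions hold. The factor $F_-$ for $s=r$, or $F_+$ for $s=\ell$, is a unit. The other factor is singular only at $z=1$.

The factorization of $\varphi_s(z)$ is obtained as in \cite{blm,bm}, with Lemma \ref{lem:div} in place of analyticity.

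\begin{theorem}\label{thm:direct}
For all $v,w$, the function $\varphi_s$ belongs to $\W$, and
\[
\varphi_s=(E_\ell^{-1}UK)(LE_r^{-1})
\]
is a canonical factorization, or a weak canonical one in the critical case.
\end{theorem}

\begin{proof}
If $\alpha$ is shifted, then $L(\alpha)Q=0$, so $LE_r^{-1}\in\W^-$ by Lemma \ref{lem:div}. Its determinant $\frac z{z-\alpha}\det L$ is a unit. If $\beta$ is shifted, then $SU(\beta)=0$, and $E_\ell^{-1}U$ is a unit of $\W^+$ for the same reasons. A factor that is not shifted is described by Theorem \ref{thm:ladder}.
\end{proof}

The next result explains the moment conditions. It is stated at the root $1$ and carries over to other roots by tilting.

\begin{theorem}\label{thm:mom}
Let the $A_k$ be nonnegative with irreducible stochastic sum, and assume nothing on their moments. Let $Q=ev^T$ and $S=w\pi^T$, where $v^Te=\pi^Tw=1$.
\begin{enumerate}
\item If $\varphi(z)(I-z^{-1}Q)^{-1}\in\W_1$, then $\sum_k|k|\,\|A_k\|<\infty$.
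\item If $(I-zS)^{-1}\varphi(z)(I-z^{-1}Q)^{-1}\in\W_1$, then $\sum_kk^2\|A_k\|<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
In part 1, $f=\varphi(z)e/(1-z^{-1})$ lies in $\W_1$. Its coefficients are $-\sum_{j\ge k}A_je$ for $k\ge1$ and $\sum_{j<k}A_je$ for $k\le0$, and their summability is the assertion. In part 2, $\pi^T\varphi(z)e/|1-z|^2$ is bounded for $z=e^{i\theta}$. Its real part is $\sum_k\pi^TA_ke\,(1-\cos k\theta)/(2-2\cos\theta)$. Let $\theta\to0$ and apply Fatou's lemma.
\end{proof}

We do not claim that second moments are necessary for a single shift at zero drift.

\section{Canonical factorizations}\label{sec:cf}

Define
\[
\Delta_r=v^TNb,\qquad \Delta_\ell=a^TNw,\qquad
\Gamma=\begin{bmatrix}v^TNw&-\alpha^{-1}v^TNb\\ (\beta-\alpha)a^TNw&a^TNb\end{bmatrix},
\]
\begin{equation}\label{eq:delta}
\Delta_d=\det\Gamma=(a^TNb)(v^TNw)+\frac{\beta-\alpha}{\alpha}(v^TNb)(a^TNw).
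\end{equation}
When the relevant scalar is nonzero, set
\begin{align*}
X_r(z)&=\Bigl(I-\frac{\alpha}{z}\,\frac{bv^TN}{\Delta_r}\Bigr)^{-1},\qquad
X_\ell(z)=I-\frac z\beta\,\frac{wa^TN}{\Delta_\ell},\\
X_d(z)&=I-(1+z)Y(z)\Gamma^{-1}Z,
\end{align*}
where
\[
Y(z)=\Bigl[\,w,\ \frac b{z-\alpha}\,\Bigr],\qquad
Z=\begin{bmatrix}v^TN\\ \frac{\beta-\alpha}{1+\beta}\,a^TN\end{bmatrix}.
\]
We say that the shift is \emph{positive} if $v>0$ for $s=r$, if $w>0$ for $s=\ell$, and if $v,w\ge0$ and $v^Tw>0$ for $s=d$.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, let $s\in\{r,\ell,d\}$, and suppose that the roots moved by the shift exist. For all shift vectors the following hold.
\begin{enumerate}
\item The function $\varphi_s(z^{-1})$ has a canonical factorization, or a weak canonical one in the critical case, if and only if $\Delta_s\ne0$. The factorization is then
\begin{equation}\label{eq:main}
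\varphi_s=\wh L_s\wh U_s,\qquad \wh L_s=E_\ell^{-1}\wh LX_s,\qquad \wh U_s=X_s^{-1}\wh K\wh UE_r^{-1}.
\end{equation}
\item If $\Delta_s=0$ and the case is not critical, the partial indices of $\varphi_s$ on every circle $|z|=t$ in $\Ann_s$ are $(1,0,\ldots,0,-1)$.
\item If the shift is positive, then $\Delta_s>0$.
\end{enumerate}
\end{theorem}

Part 3 follows at once from $N\ge I$, $a,b\ge0$ and Theorem \ref{thm:ab}. The product formula in \eqref{eq:main} follows from \eqref{eq:wh}, so part 1 is a statement about the spaces to which the factors belong. We treat the three shifts in turn, after a lemma that serves for two of them.

\begin{lemma}\label{lem:ker}
Let $s\in\{r,d\}$ and $y\in\NN(\varphi_s)$. Then $x=\wh K\wh UE_r^{-1}y$ has the form
\[
x(z)=c_1w+c_2\frac b{z-\alpha},\qquad\text{with }v^TNx(0)=0 .
\]
Here the first term is absent if $s=r$, and $c_2=0$ if $\mu=0$. The map $y\mapsto x$ is injective.
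\end{lemma}

\begin{proof}
Let $g=\varphi_sy\in z^{-1}\W^-$. We have two expressions for the same function:
\[
(z-\alpha)x=\wh K\wh U\bigl((z-\alpha)I+\alpha Q\bigr)y=(z-\alpha)\wh L^{-1}E_\ell\,g .
\]
The first lies in $\W^+$. By Theorem \ref{thm:ladder} and the adjugate formula, $(z-\alpha)\wh L^{-1}$ lies in $z\W^-$, with leading coefficient $I$. Also $E_\ell g\in\W^-$, with constant coefficient in the range of $S$. Hence $(z-\alpha)x$ is a polynomial of degree at most one, whose coefficient of $z$ is in the range of $S$.

The value of this polynomial at $\alpha$ is $\alpha\wh K\wh U(\alpha)Qy(\alpha)$. By Theorem \ref{thm:ab} it is a multiple of $b$, and it is zero if $\mu=0$. Finally, $Nx(0)=(I-Q)y(0)$ is annihilated by $v^T$. Injectivity holds because $\wh UE_r^{-1}$ is nonsingular for small $z\ne0$.
\end{proof}

\subsection{Shift to the right}

\begin{proof}[Proof of Theorem \ref{thm:main} for $s=r$]
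Suppose that $\Delta_r\ne0$. Then $\Pi=bv^TN/\Delta_r$ is a projector of rank one, and $\wh L(\alpha)\Pi=0$. By Lemma \ref{lem:div},
\[
\wh L_r=\wh L+\frac{\alpha}{z-\alpha}\wh L\Pi\in\W^- .
\]
Its determinant is $\frac z{z-\alpha}\det\wh L$, so $\wh L_r$ is a unit of $\W^-$. It follows from Theorem \ref{thm:direct} that $\wh U_r=\wh L_r^{-1}\varphi_r\in\W$. Now
\[
(z-\alpha)\wh U_r=(I-\alpha z^{-1}\Pi)\wh K\wh U\bigl((z-\alpha)I+\alpha Q\bigr)\in z^{-1}\W^+ .
\]
The coefficient of $z^{-1}$ is $\alpha^2bv^T(I-Q)/\Delta_r=0$. Part 2 of Lemma \ref{lem:div} gives $\wh U_r\in\W^+$. Since $\det\wh U_r=\det\wh K\det\wh U$, this factor is a unit if $\mu\ne0$, and it is singular only at $1$ if $\mu=0$.

Suppose that $\Delta_r=0$ and $\mu\ne0$. By Lemma \ref{lem:ker}, $\dim\NN(\varphi_r)\le1$. Put $g=\wh Lb/(z-\alpha)\in z^{-1}\W^-$ and $y=\varphi_r^{-1}g\in\W$. Then $(z-\alpha)y=E_r\wh U^{-1}Nb$. This lies in $\W^+$, since $\wh U$ is a unit of $\W^+$ and $QNb=0$. Thus $y\in\W^+$ by Lemma \ref{lem:div}, and $y$ is a nonzero element of $\NN(\varphi_r)$. Lemma \ref{lem:ind} gives the partial indices and the nonexistence of the factorization.

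Suppose finally that $\Delta_r=0$ and $\mu=0$. Since $\wh U(1)Q=0$, the function $\wh UE_r^{-1}$ lies in $\W^+$, and its determinant is $z$ times a unit. Hence $y=E_r\wh U^{-1}Nb\in z^{-1}\W^+$. Its coefficient of $z^{-1}$ is $-QNb=0$, so $y\in\W^+$. Assume that $\varphi_r=F_-F_+$, with $F_-$ a unit of $\W^-$ and $F_+\in\W^+$. Then $F_+y=F_-^{-1}\wh Lb$ belongs to $\W^+\cap\W^-$ and is constant. But it vanishes at $1$ and not at $\infty$, a contradiction.
\end{proof}

If $\alpha<1$ and $\Delta_r\ne0$, the formula for $\wh U_r$ extends it to $|z|\le1$, where it is singular only at $1$. So \eqref{eq:main} also gives a weak factorization on the unit circle in the sense of \cite{blm}.

\subsection{Shift to the left}

\begin{proof}[Proof of Theorem \ref{thm:main} for $s=\ell$]
Let $D=\diag(\pi)$. The function $\varphi_\ell^\#$ is a right shift of $\varphi^\#$ in which
\[
(\alpha,u,v,b,N)\quad\text{is replaced by}\quad(\beta^{-1},\,D^{-1}p,\,Dw,\,D^{-1}a,\,D^{-1}N^TD).
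\]
Its scalar $\Delta_r$ therefore equals $a^TNw$. The operation $\#$ reverses products and exchanges $\W^+$ with $\W^-$. It thus preserves factorizations of the form $F_-F_+$, and the list of indices $(1,0,\ldots,0,-1)$.

When $\Delta_\ell\ne0$, the factors obtained from the right shift are $E_\ell^{-1}\wh L\wh KV$ and $V^{-1}\wh U$, where $V=I-\beta^{-1}zNwa^T/\Delta_\ell$. Since $\wh KV=X_\ell\wh K$, moving $\wh K$ into the second factor gives \eqref{eq:main}.
\end{proof}

\subsection{Double shift}

By Theorem \ref{thm:direct}, $\varphi_d$ is a unit of $\W$ for every value of the drift.

\begin{lemma}\label{lem:key}
Let $x(z)=x_0+c_1zw+c_2b/(z-\alpha)$, where $x_0\in\mathbb C^n$.
\begin{enumerate}
\item Suppose that either $\alpha<\beta$ and $a^TNx(\beta)=0$, or $\alpha=\beta$ and $c_2=0$. Then $E_\ell^{-1}\wh Lx\in\W^-$.
\item Suppose that $v^TNx(0)=0$ and that $y=E_r\wh U^{-1}Nx$ belongs to $\W$. Then $y\in\W^+$.
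\end{enumerate}
\end{lemma}

\begin{proof}
Since $\wh L(\alpha)b=0$, the function $h=\wh Lx$ lies in $z\W^-$. Its coefficient of $z$ is $c_1w$, so $(I-S)h\in\W^-$. By Theorem \ref{thm:ab}, $p^Th(\beta)=0$ under either hypothesis of part 1. Moreover $h$ has a finite first moment at $\beta$. This is automatic if $\alpha<\beta$; if $\alpha=\beta$ it follows from Theorem \ref{thm:ladder}, because $x$ is then a polynomial. Hence $Sh/(\beta-z)\in\W^-$, which proves part 1.

For part 2, Theorem \ref{thm:ladder} gives $(z-\beta)\wh U^{-1}\in\W^+$, and $(z-\alpha)x$ is a polynomial. So $(z-\alpha)(z-\beta)y\in z^{-1}\W^+$. The coefficient of $z^{-1}$ is a multiple of $QNx(0)=0$. Apply part 2 of Lemma \ref{lem:div} twice.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} for $s=d$]
Suppose that $\Delta_d\ne0$. The columns of $X_d$ have the form considered in Lemma \ref{lem:key}. The row $v^TNY(0)$ is the first row of $\Gamma$, so $v^TNX_d(0)=0$. If $\alpha<\beta$, then $(\beta-\alpha)a^TNY(\beta)$ is the second row of $\Gamma$, so $a^TNX_d(\beta)=0$. If $\alpha=\beta$, then $\Gamma$ is upper triangular and the second row of $Z$ is zero, so $X_d$ is a polynomial.

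Part 1 of Lemma \ref{lem:key} now gives $\wh L_d\in\W^-$. Therefore
\[
E_r\wh U^{-1}NX_d=\varphi_d^{-1}\wh L_d\in\W,
\]
and part 2 shows that this function, which is $\wh U_d^{-1}$, belongs to $\W^+$.

It remains to compute determinants. Comparing the four entries, one finds
\[
\Gamma-(1+z)ZY(z)=\diag\Bigl(-z,\frac{\beta-z}{1+\beta}\Bigr)\,\Gamma\,\diag\Bigl(1,\frac{1+\alpha}{\alpha-z}\Bigr).
\]
By Sylvester's determinant identity,
\[
\det X_d=\frac{\det(\Gamma-(1+z)ZY(z))}{\det\Gamma}=-\frac{1+\alpha}{1+\beta}\,\frac{z(z-\beta)}{z-\alpha}.
\]
Up to nonzero constants, $\det\wh L_d$ is then $\frac z{z-\alpha}\det\wh L$, and $\det\wh U_d^{-1}$ is $(z-\beta)/\det\wh U$. By Theorem \ref{thm:ladder}, both factors are units.

Suppose that $\Delta_d=0$. Since $a^TNb>0$, the kernel of $\Gamma$ has dimension one. Let $y\in\NN(\varphi_d)$, and let $x$ and $c=(c_1,c_2)^T$ be as in Lemma \ref{lem:ker}. The condition $v^TNx(0)=0$ is the first equation of $\Gamma c=0$. If $\alpha<\beta$, the second equation is $a^TNx(\beta)=0$, which holds because $a^T\wh U(\beta)=0$. If $\alpha=\beta$, it is $c_2=0$, which holds by Lemma \ref{lem:ker}. Hence $\dim\NN(\varphi_d)\le1$.

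Conversely, take $c\ne0$ with $\Gamma c=0$, and let $x=Y(z)c\ne0$. Part 1 of Lemma \ref{lem:key} applies to $zx$ and gives $g=E_\ell^{-1}\wh Lx\in z^{-1}\W^-$. Part 2 applies to $x$ and gives $y=\varphi_d^{-1}g=E_r\wh U^{-1}Nx\in\W^+$. Thus $\dim\NN(\varphi_d)=1$, and Lemma \ref{lem:ind} completes the proof.
\end{proof}

At zero drift the criterion for the double shift is simply $v^TNw\ne0$, and
\[
X_d(z)=I-(1+z)\frac{wv^TN}{v^TNw}.
\]
In particular, the choice $v=\pi$, $w=e$ always works.

\subsection{Quadratic matrix equations}\label{sec:qbd}

For a QBD we drop the subscript $1$ from $G_1,R_1,\wh G_1,\wh R_1$ and write $\varphi_s=z^{-1}B_{-1}+B_0+zB_1$. Theorem \ref{thm:direct} reads
\[
\varphi_s=(I-zR_s)K(I-z^{-1}G_s),\qquad G_s=G-\alpha Q,\quad R_s=R-\beta^{-1}S .
\]

Let $\Delta_s\ne0$. If one factor in \eqref{eq:main} is a unit, dividing $\varphi_s$ by it shows that the other has degree at most one. In the critical case the remaining factor has degree at most one as well, by \eqref{eq:qbd} below. After normalization,
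\[
\varphi_s=(I-z^{-1}\wh R_s)\wh K_s(I-z\wh G_s),\qquad \wh G_s=-\wh U_s(0)^{-1}\wh U_s'(0).
\]
Comparing coefficients, we see that $G_s$ solves $B_{-1}+B_0X+B_1X^2=0$ and $\wh G_s$ solves $B_{-1}X^2+B_0X+B_1=0$. At least one of $I-z^{-1}G_s$ and $I-z\wh G_s$ is a unit, so $\rho(G_s)\rho(\wh G_s)<1$. Multiplying out $\wh L_r$ and $\wh U_\ell$ gives
\begin{equation}\label{eq:qbd}
\wh R_r=\wh R-\alpha\frac{bv^TN}{v^TNb},\qquad \wh G_\ell=\wh G-\beta^{-1}\frac{Nwa^T}{a^TNw}.
\end{equation}
For the double shift at zero drift, let $M=Nwv^T/(v^TNw)$. Then $\wh U_d=\wh K(I-M-z^{-1}M)(I-Q-z\wh G)$, whence
\[
\wh G_d=(I-Q+M\wh G)^{-1}(I-M)\wh G .
\]

The results of \cite{blm} at zero drift correspond to taking $v$ and $w$ proportional to $a$ and $b$. At nonzero drift, the sufficient condition $\alpha v^T\wh Gu\ne1$ of \cite[Theorem 12]{blm} is equivalent to $\Delta_r\ne0$ by Theorem \ref{thm:ab}, and so it is also necessary.

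Nonnegativity of the shift vectors is not enough, as the following example shows. For $1/2\le q<1$ take
\[
\varphi(z)=\begin{bmatrix}1&-z\\-(1-q)&1-q/z\end{bmatrix}.
\]
Here $\alpha=1$, $\beta=q/(1-q)$, $u=e$, $p=(1-q,1)^T$, $a=b=(0,1)^T$, and
\[
N=\begin{bmatrix}1&0\\1/\beta&1/q\end{bmatrix},\qquad \Delta_r=\frac{v_2}q,\qquad \Delta_d=\frac{1-v_1w_2}{q(1-q)}.
\]
Both scalars vanish for $v=(1,0)^T$ and $w=(0,1)^T$.

\section{Finite sections and conditioning}\label{sec:fs}

For $F=\sum_kz^kF_k$ let $T_m(F)=(F_{j-k})_{k,j=1}^m$. The series $F$ acts on sequences by $(Fx)_k=\sum_jF_jx_{k+j}$, so that $\varphi x=x-Px$. Since $P$ is irreducible, $T_m(\varphi)$ is a nonsingular M-matrix. The shift destroys this sign structure, but a positive shift preserves nonsingularity.

\begin{theorem}\label{thm:fs}
Under the hypotheses of Theorem \ref{thm:main}, if the shift is positive then $T_m(\varphi_s)$ is nonsingular for every $m\ge1$.
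\end{theorem}

\begin{proof}
By time reversal we may assume that $s\in\{r,d\}$. Let $y$ be a real vector in the kernel, extended by zero outside $1,\ldots,m$. Define $x_k=0$ for $k\le0$ and $x_k=y_k+\alpha Qx_{k-1}$ for $k\ge1$. Then $y=E_rx$, and
\[
x_k=c\,\alpha^{k-m}u\quad\text{for }k>m,\qquad c=v^Tx_m .
\]
We may assume that $c\ge0$. Put $g=\varphi_sy$ and $f=\varphi x$. As $x_k=O(\alpha^k)$, all series converge absolutely, and $f=E_\ell g$. Since $g_1=\cdots=g_m=0$, we have $f_1=\cdots=f_{m-1}=0$ and $f_m=\theta w$ for a real $\theta$. If $s=r$, then $f_m=0$.

Let $h$ be the sequence with $h_k=0$ for $k\le0$, $h_k=\alpha^{k-m}u$ for $k>m$, and $(\varphi h)_k=0$ for $1\le k\le m$. Since $T_m(\varphi)^{-1}\ge0$, we have $h\ge0$. The sequence $d_k=\alpha^{k-m}u-h_k$ solves the same $m$ equations. It is zero above level $m$ and positive below level $1$, so $d\ge0$.

Moreover $d_m\ne0$. Indeed, take a path that descends by at least $m$ levels, start it at its highest point, and translate that point to level $m$. The resulting path reaches a level $\le0$ without exceeding level $m$.

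If $s=r$, then $x=ch$, and $c=v^Tx_m$ gives $c\,v^Td_m=0$. Since $v>0$, we get $c=0$ and $y=0$.

If $s=d$, then $x=ch+\theta\psi$, where $\psi$ is $T_m(\varphi)^{-1}(0,\ldots,0,w^T)^T$ extended by zero. We have $\psi\ge0$ and $\psi_m\ge w$. The relation $c=v^Tx_m$ becomes
\[
c\,v^Td_m=\theta\,v^T\psi_m,\qquad\text{where }v^T\psi_m\ge v^Tw>0 .
\]
If $c=0$, then $\theta=0$ and $y=0$. Suppose that $c>0$. Then $\theta\ge0$ and $x\ge0$, so $f_k=-(Px)_k\le0$ for $k\le0$. On the other hand,
\[
\beta^{-k}p^Tf_k=\beta^{-k}p^Tg_k-\beta^{-k-1}p^Tg_{k+1}.
\]
Here $g_1=0$, and $\beta^{-k}g_k\to0$ as $k\to-\infty$ because $\varphi_d\in\W_\beta$. Summing over $k\le0$ and using $p>0$, we find that $f_k=0$ for all $k\le0$.

Thus $(Px)_k\le x_k$ for $k\le m$, while $x_k>0$ for $k>m$. The states at which $x$ vanishes form a nonempty, proper, closed set. This contradicts irreducibility.
\end{proof}

\begin{corollary}
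For an irreducible QBD and a positive shift, cyclic reduction applied to $B_{-1}+B_0X+B_1X^2=0$ does not break down in exact arithmetic. Its approximations $G^{(i)}$ satisfy
\[
\limsup_{i\to\infty}\|G^{(i)}-G_s\|^{1/2^i}\le\rho(G_s)\rho(\wh G_s)<1 .
\]
\end{corollary}

\begin{proof}
Cyclic reduction is block Gaussian elimination in even-odd order \cite[Chapter 7]{book}. The matrix inverted at step $i\ge0$ is the Schur complement onto the central block of $T_{2^{i+1}-1}(\varphi_s)$. The approximation $G^{(i)}$ is the block $V_1$ of the solution of
\[
B_{-1}V_{k-1}+B_0V_k+B_1V_{k+1}=0\quad(1\le k\le m),\qquad V_0=I,\quad V_{m+1}=0,
\]
with $m=2^i$. Both are well defined, and the former is nonsingular, by Theorem \ref{thm:fs}. The matrix $\wh G_s$ exists by Theorem \ref{thm:main}. For large $m$ the solution is
\[
V_k=(G_s^k-\wh G_s^{\,m+1-k}G_s^{m+1})(I-\wh G_s^{\,m+1}G_s^{m+1})^{-1},
\]
and the estimate follows.
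\end{proof}

We now give a quantitative bound for the double shift. Normalize $p^Tu=1$ and choose $v=p$, $w=u$. Equip $\mathbb C^n$ with the inner product
\[
\langle x,y\rangle=\sum_i\frac{p_i}{u_i}\,x_i\overline{y_i},
\]
and use the induced norms for matrices and square summable sequences. At zero drift this is the inner product of $L^2(\pi)$.

Let $C$ be the coefficient of $z^{-1}$ in $\tau^{-1}\sum_{j=1}^\tau A(z)^j$. Its entries are the probabilities of being one level lower, averaged over the first $\tau$ steps. By irreducibility we may fix $\tau$ so that $\varepsilon=\min_{i,j}C_{ij}>0$. Put
\[
\sigma=\sqrt{\alpha\beta},\qquad \gamma=\frac1{2\tau^2}\min_{i,j}\frac{C_{ij}}{\alpha u_ip_j}.
\]

\begin{theorem}\label{thm:cond}
Let Assumption \ref{ass} hold, suppose that both roots exist, and let $v=p$, $w=u$. Then $\gamma\ge\varepsilon^2/(2\tau^2)$, and the following hold.
\begin{enumerate}
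\item $\re\langle\varphi_d(z)y,y\rangle\ge\gamma\|y\|^2$ for $|z|=\sigma$ and $y\in\mathbb C^n$.
\item $\|T_m(\varphi_d(\sigma z))^{-1}\|\le1/\gamma$ for $1\le m\le\infty$.
\item For a QBD, the derivative $\mathcal L$ of $X\mapsto B_{-1}+B_0X+B_1X^2$ at $G_d$ satisfies $\|\mathcal L^{-1}\|\le2/\gamma^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
From $A(\alpha)u=u$ we get $Cu\le\alpha u$, so $\varepsilon u_i\le\alpha u_j$ for all $i,j$. Hence $\alpha u_ip_j\le\alpha^2u_jp_j/\varepsilon\le1/\varepsilon$, which gives the bound on $\gamma$.

Part 1 is a comparison of Dirichlet forms, in the manner of \cite{dsc}. By continuity we may take $z\ne\alpha$. The projector $Q=S=up^T$ is self-adjoint, and $\overline{\alpha/z}=z/\beta$, so $E_\ell(z)$ is the adjoint of $E_r(z)$. With $x=E_r(z)^{-1}y$ we obtain
\[
\langle\varphi_d(z)y,y\rangle=\langle\varphi(z)x,x\rangle .
\]
Write $x_i=u_if_i$, $\nu_i=p_iu_i$ and $\omega=z/\alpha$, so that $\alpha|\omega|^2=\beta$. Let $A^{(j)}_k$ be the coefficients of $A(z)^j$. Expanding the square and using $A(\alpha)u=u$ and $p^TA(\beta)=p^T$, we find
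\[
\mathcal E_j:=\re\langle(I-A(z)^j)x,x\rangle=\frac12\sum_{k,i,l}p_i\,\alpha^k(A^{(j)}_k)_{il}\,u_l\,|f_i-\omega^kf_l|^2 .
\]

Write this as a sum over paths with phases $i_0,\ldots,i_j$ and jumps $k_1,\ldots,k_j$. By the Cauchy--Schwarz inequality,
\[
|f_{i_0}-\omega^{k_1+\cdots+k_j}f_{i_j}|^2\le j\sum_{l=1}^j|\omega|^{2(k_1+\cdots+k_{l-1})}\,|f_{i_{l-1}}-\omega^{k_l}f_{i_l}|^2 .
\]
In the $l$th term, the steps before $l$ sum to $p^TA(\beta)^{l-1}=p^T$, and the steps after $l$ sum to $A(\alpha)^{j-l}u=u$. Therefore $\mathcal E_j\le j^2\mathcal E_1$. Averaging over $j\le\tau$ and keeping only the terms with $k=-1$ gives
\[
\mathcal E_1\ge\gamma\sum_{i,l}\nu_i\nu_l\,|f_i-\omega^{-1}f_l|^2 .
\]
Since $y_i=u_i\sum_l\nu_l(f_i-\omega^{-1}f_l)$ and $\sum_l\nu_l=1$, the last sum is at least $\|y\|^2$. This proves part 1.

By Parseval's identity, each $T_m(\varphi_d(\sigma z))$ satisfies the same inequality. Part 2 follows from the Lax--Milgram theorem.

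For part 3, we have $\mathcal L(H)=KH-R_dKHG_d$, so that
\[
\mathcal L^{-1}(F)=\sum_{j\ge0}K^{-1}(\sigma R_d)^j\,F\,(G_d/\sigma)^j .
\]
By the factorization in Section \ref{sec:qbd}, the blocks $K^{-1}(\sigma R_d)^j$ form the first block row of $T_\infty(\varphi_d(\sigma z))^{-1}$, and the blocks $(G_d/\sigma)^jK^{-1}$ form its first block column. Part 2 gives $\|\mathcal L^{-1}(F)\|\le\gamma^{-2}\|F\|\,\|K\|$.

Finally, the nonnegative matrix $I-K=A_0+A_1G=A_0+RA_{-1}$ satisfies $(I-K)u\le u$ and $p^T(I-K)\le p^T$. Schur's test gives $\|I-K\|\le1$, so $\|K\|\le2$.
\end{proof}

The bound $\varepsilon^2/(2\tau^2)$ does not involve the drift. Without the shift, the derivative $H\mapsto KH-RKHG$ is singular at zero drift, because $1$ is an eigenvalue of both $G$ and $R$.

\section*{Appendix}

We prove Theorem \ref{thm:ladder}. Reflection exchanges the two factorizations in \eqref{eq:wh}, and time reversal exchanges $\wh L$ and $\wh U$. It is therefore enough to prove the statements on $\wh U$ and on upper roots. Put $\wh G(z)=I-\wh U(z)$. We use the classical fact that the level tends to $-\infty$ almost surely if the drift is negative, and is almost surely unbounded above otherwise \cite[Section XI.2]{asm}.

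\paragraph{The roots.}
Let $t$ be a principal root. For the chain tilted at $t$, the matrix corresponding to $\wh G(t)$ is substochastic. The row sums of its $m$th power are the probabilities that the level sets at least $m$ new records.

If $\mu(t)<0$, these probabilities tend to zero, so $\rho(\wh G(t))<1$. Since $|\wh G(z)|\le\wh G(t)$ entrywise for $|z|\le t$, the function $\wh U$ is then a unit of $\W_t^+$. If $\mu(t)\ge0$, the tilted matrix is stochastic, so $\wh G(t)u_t=u_t$.

For $t>\beta$ we have $\wh G(t)\ge(t/\beta)\wh G(\beta)$. A principal root $t>\beta$ would thus give $\rho(\wh G(t))>1$, which is impossible. So $\beta$ is the largest principal root and, by reflection, $\alpha$ is the smallest. A principal root with $\mu(t)=0$ is then the only one, and it equals $1$. This proves part 1.

In the rest of the proof we tilt at $\beta$ and assume that $\beta=1$, $\mu\ge0$. If $\mu=0$, no tilting is needed, so the second moments are finite.

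\paragraph{The zeros of $\det\wh U$.}
For $|z|<1$ the maximum row sum of $|\wh G(z)|$ is less than one, so $\wh U(z)$ is nonsingular. Let $|z|=1$ and $\wh U(z)x=0$. Then $\varphi(z)x=0$, so the function $(k,i)\mapsto z^kx_i$ is invariant under $P$. It attains its maximum modulus, and is therefore constant by irreducibility. Hence $x=0$, or else $z=1$ and $x$ is a multiple of $e$. Thus $\wh U(1)$ has rank $n-1$, and its left kernel is spanned by a stationary vector $a\ge0$ of $\wh G(1)$.

\paragraph{The first moment of $\wh U$.}
Let $\mu>0$. The time-reversed chain has negative drift, so $\wh L$ is a unit of $\W_1^-$. By Lemma \ref{lem:div},
\[
\frac{\wh U(z)e}{1-z}=N\wh L(z)^{-1}\frac{\varphi(z)e}{1-z}\in\W_1 .
\]
For $k\ge0$, the coefficient of $z^k$ on the left is $\sum_{j>k}\wh G_je$. Hence $\sum_jj\wh G_je$ is finite.

Let $\mu=0$. We adapt the classical argument for scalar random walks \cite{spitzer}. Let $H_k$ be the matrix of expected numbers of visits to level $-k$, starting from level $0$, before the chain enters a positive level. Then $\wh G_j=\sum_{k\ge0}H_kA_{j+k}$.

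Reversing paths shows that $\pi_i(H_k)_{il}/\pi_l$ is the expected number of visits of the time-reversed chain to $(0,i)$, starting from $(-k,l)$, before it enters a positive level. This is at most the same expectation for the starting state $(0,i)$, which is $N_{ii}$. So $\|H_k\|\le c$ for a constant $c$, and
\[
\sum_{j\ge1}j\|\wh G_j\|\le c\sum_{j\ge1}\sum_{k\ge0}j\|A_{j+k}\|\le c\sum_{m\ge1}m^2\|A_m\|<\infty .
\]

\paragraph{The zero at $1$.}
The function $\det\wh U$ has a finite first moment, so $\det\wh U/(z-1)\in\W_1^+$ by Lemma \ref{lem:div}. We have seen that this quotient has no zero $z\ne1$ in the closed unit disc. The matrix $\adj\wh U(1)$ is a nonzero multiple of $ea^T$. By Jacobi's formula, the value of the quotient at $1$ is a nonzero multiple of
\[
a^T\sum_kk\wh G_ke\ge a^Te>0 .
\]
The quotient is therefore a unit of $\W_1^+$. \qed

\end{document}
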